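# Nearly Minimax Tracking by Distributed Adaptive Filters over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well $n$ sensors can track a drifting $m$-dimensional parameter when their links are directed and change arbitrarily. We assume that, in most periods of length $T$, the measurements able to reach each sensor excite every direction at level $\delta$. Let $\sigma$ and $\gamma$ be the levels of the noise and the drift, which may be arbitrarily correlated. For $2\le m\le T$ and $\delta\le1/2$, no estimator can guarantee an error of smaller order than $(\sigma+\gamma T)/\sqrt\delta$, even if all data are relayed. We construct a randomized least squares filter that attains this order in root mean square, up to logarithms and a factor $m^{3/2}$. Each sensor sends one matrix, one vector and one number per step. The filter needs a common clock, bounds on $T$, $n$ and $1/\delta$, and signals independent of its random numbers. We also construct a deterministic LMS filter that sends $m+1$ numbers. For bounded disturbances and excitation in every period, its asymptotic error is $O(\sigma/\sqrt\delta+\gamma T^2/\delta)$ with an absolute constant, which is the best dimension-free order for symmetric LMS-type filters. The usual consensus and diffusion filters, whose weights depend only on the current graph, can have errors exponential in $T$.

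*Keywords:* Distributed adaptive filters, least squares, least mean squares, time-varying directed graphs, exponential stability, minimax tracking error

## 1. INTRODUCTION

### A. Motivation

A sensor network can track a parameter that none of its members can identify alone. Xie and Guo (2017) proved this for the consensus least mean squares (LMS) filter on a fixed undirected graph, for correlated and unbounded signals satisfying a stochastic cooperative information (SCI) condition. They left open the cases of least squares filters and of time-varying directed graphs. We study the quantitative question behind both. Can sensors that exchange only short summaries, over links they cannot control, track as well as if they relayed all their data?

Much is known about stability. Xie and Guo (2018) gave a cooperative condition for normalized consensus LMS that is also necessary for a class of mixing signals. Xie et al. (2021) and Gan et al. (2023) analyzed diffusion least squares, the latter with forgetting and Markovian switching. Wang et al. (2021) treated a constant parameter on random digraphs, under a condition on the symmetrized Laplacian. Battistelli and Chisci (2014) and He et al. (2018) proved stability of Kalman filters based on covariance intersection, the latter with optimized weights.

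On unbalanced switching graphs, however, the usual arguments lose a constant factor at every hop. For example, the contraction factor obtained by Mou et al. (2015) for linear equations differs from one by at most $n^{-(n-1)^2}$. Mitra et al. (2022) obtain fast convergence with time stamps, but need fixed observation matrices known at the design stage. Liang et al. (2025) correct the imbalance by keeping an $n$-vector at each node. We know of no published filter with messages of size independent of $n$ whose error is nearly optimal for general time-varying regressors and digraphs.

We give such a filter. The table shows our results for bounded disturbances and excitation in every period.

| Filter | Numbers per message | Worst-case asymptotic error |
|---|---|---|
| Any causal estimator | unlimited | $\Omega((\sigma+\gamma T)/\sqrt\delta)$ |
| Algorithm 1 | $O(m^2)$ | $O(m^{3/2}(\sigma+\gamma T)/\sqrt\delta)$ times logarithms |
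| Any symmetric LMS-type filter | unlimited | $\Omega(\sigma/\sqrt\delta+\gamma T^2/\delta)$ |
| Algorithm 2 | $m+1$ | $O(\sigma/\sqrt\delta+\gamma T^2/\delta)$ |
| Graph-weighted LMS or least squares | $m$ or $O(m^2)$ | $2^{\Omega(T)}\min\{\sigma,\gamma\}$ |

Both algorithms choose their weights by optimizing a curved potential. Information can then be lost along a path only if the potential improves. In Algorithm 1, random tags also keep many small losses from accumulating. The sensors never have to agree on a common state, and our assumptions would not allow them to.

Several ingredients are borrowed. Fusion with optimized weights is due to Julier and Uhlmann (1997), and Lemma 6(i) adapts an argument of Kiefer and Wolfowitz (1960). The use of random ranks on reachable sets follows Cohen (1997). The combination step of Algorithm 2 is related to the circumcenter rule of Ando et al. (1999) and to the quadratic averaging of Drusvyatskiy et al. (2018). Its adaptation step is a self-tuning form of set-membership LMS (Gollamudi et al. (1998)), whose diffusion versions were studied by Werner et al. (2009).

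Section 2 presents the model and the filters, and Section 3 the definitions and conditions. The results are stated in Section 4 and proved in Section 5. Section 6 lists open problems.

### B. Preliminaries

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$, and $A\le B$ if $B-A$ is positive semidefinite. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$.

*Graph theory.* At time $k\ge1$ the links form a digraph $\mathcal G_k$ on the $n$ sensors. The set $\mathcal N_k^i$ consists of $i$ and the sensors that $i$ hears at time $k$. A sensor need not know who hears it.

## 2. PROBLEM FORMULATION

Sensor $i$ observes $\varphi_k^i\in\mathbb R^m$ and

$$y_k^i=(\varphi_k^i)^\top\theta_k+v_k^i,\qquad \theta_k=\theta_{k-1}+\omega_k,\qquad k\ge1. \tag{1}$$

Its estimate is $\hat\theta_k^i$ and its error is $\tilde\theta_k^i=\hat\theta_k^i-\theta_k$. Initial values are deterministic, and $\Delta=\max_i\|\tilde\theta_0^i\|$. We put

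$$(\bar\varphi_k^i,\bar y_k^i)=(\varphi_k^i,y_k^i)/\max\{1,\|\varphi_k^i\|\}.$$

For an integer $T\ge1$, *epoch* $w\ge1$ consists of the times $(w-1)T+1,\dots,wT$.

The first filter has two further parameters, an integer $R\ge1$ and a real $\kappa\ge1$. Set

$$M=m(1+\kappa),\qquad q=\frac1{16R^2},\qquad \nu=\frac q{2MT},\qquad \beta=e^{-\nu}.$$

The *potential* of a positive definite matrix $Q$, and its *level* at time $k$, are

$$\Psi(Q)=\log\det Q+m\kappa\log\lambda_{\min}(Q),\qquad h_k(Q)=\Big\lfloor\frac{\Psi(Q)}q+\frac k{2T}\Big\rfloor .$$

For singular $Q$ we set $\Psi(Q)=-\infty$. Since $\Psi(cQ)=\Psi(Q)+M\log c$, forgetting preserves the level:

$$h_k(\beta Q)=h_{k-1}(Q). \tag{2}$$

**Algorithm 1 (least squares).** Sensor $i$ stores and transmits a pair $(Q_k^i,\xi_k^i)$ and a real *tag*. Initially $(Q_0^i,\xi_0^i)=(I_m,\hat\theta_0^i)$. Just before each epoch, every sensor replaces its tag by a fresh independent uniform number in $(0,1)$. At time $k$, sensor $i$ proceeds as follows.

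1. Among the convex combinations of the pairs
$$\beta(Q_{k-1}^j,\xi_{k-1}^j),\ j\in\mathcal N_k^i,\qquad\text{and}\qquad(\bar\varphi_k^i(\bar\varphi_k^i)^\top,\ \bar\varphi_k^i\bar y_k^i),$$
find $(Q^*,\xi^*)$ maximizing $\Psi(Q^*)$. If the weights are not unique, take those of least norm.
2. If $h_k(Q^*)>\max_{j\in\mathcal N_k^i}h_{k-1}(Q_{k-1}^j)$, set $(Q_k^i,\xi_k^i)=(Q^*,\xi^*)$, with tag $0$.
3. Otherwise, among the $j\in\mathcal N_k^i$ of highest level, choose one with the largest tag, breaking ties in a fixed order. Copy its tag and set $(Q_k^i,\xi_k^i)=\beta(Q_{k-1}^j,\xi_{k-1}^j)$.

The estimate is $\hat\theta_k^i=(Q_k^i)^{-1}\xi_k^i$. Step 1 is a concave maximization in $|\mathcal N_k^i|+1$ variables, which we assume is solved exactly.

**Algorithm 2 (LMS).** Fix $\mu\in(0,1)$. Sensor $i$ stores and transmits $\hat\theta_k^i$ and a number $s_k^i$, with $s_0^i=0$. At time $k$ it finds the minimizer $\psi$ and the minimum value $r$ of

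$$f(x)=\max_{j\in\mathcal N_k^i}\big\{(1-\mu)s_{k-1}^j+\|x-\hat\theta_{k-1}^j\|^2\big\}. \tag{3}$$

Let $e=y_k^i-(\varphi_k^i)^\top\psi$. If $\varphi_k^i=0$ or $\mu e^2\le r$, it sets $\hat\theta_k^i=\psi$ and $s_k^i=r$. Otherwise it sets

$$\hat\theta_k^i=\psi+d\,\mathrm{sgn}(e)\frac{\varphi_k^i}{\|\varphi_k^i\|},\qquad s_k^i=r+d^2, \tag{4}$$

where $d$ is the unique root in $(0,|e|/\|\varphi_k^i\|)$ of $r+d^2=\mu(|e|-\|\varphi_k^i\|d)^2$.

Neither algorithm uses $\sigma$ or $\gamma$.

## 3. DEFINITIONS AND CONDITIONS

### 3.1 Definitions

*Definition 1.* We write $(j,t)\to(i,k)$ if $t\le k$ and there is a *path* $j=i_t,i_{t+1},\dots,i_k=i$ with $i_{l-1}\in\mathcal N_l^{i_l}$ for $t<l\le k$. An estimator is *causal* if $\hat\theta_k^i$ uses $y_t^j$ only when $(j,t)\to(i,k)$. It may use all regressors, all graphs and independent random numbers.

*Definition 2.* Let $\delta\in(0,1]$. Epoch $w$ is *$\delta$-exciting* if, for every sensor $i$ and unit vector $u$, there is $(j,t)\to(i,wT)$ with $t$ in epoch $w$ and

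$$(u^\top\bar\varphi_t^j)^2\ge\delta .$$

The next two classes appear in the lower bounds.

*Definition 3.* Let $a_{ij}(\mathcal G)$ be any rule that assigns to each digraph nonnegative weights, supported on the neighbors of $i$ and summing to one over $j$. A filter is *graph-weighted* if it is of one of two kinds.

- *LMS kind:* $\hat\theta_k^i=\sum_ja_{ij}(\mathcal G_k)\hat\theta_{k-1}^j$ whenever $\varphi_k^j=0$ for all $j\in\mathcal N_k^i$.
- *Least squares kind:* $\hat\theta_k^i=(Q_k^i)^{-1}\xi_k^i$, where $Q_0^i>0$ and, for a fixed $\lambda\in(0,1)$,
$$(Q_k^i,\xi_k^i)=\sum_ja_{ij}(\mathcal G_k)\big(\lambda Q_{k-1}^j+\varphi_k^j(\varphi_k^j)^\top,\ \lambda\xi_{k-1}^j+\varphi_k^jy_k^j\big).$$

The first kind includes consensus LMS with nonnegative weights and both orders of diffusion LMS.

*Definition 4.* A filter is of *LMS type* if it forms a convex combination $\psi$ of the $\hat\theta_{k-1}^j$, $j\in\mathcal N_k^i$, and then moves a fraction in $[0,1]$ of the way from $\psi$ to its projection on $\{x:(\varphi_k^i)^\top x=y_k^i\}$. It stays at $\psi$ if $\varphi_k^i=0$. The weights and fractions may be any deterministic functions of the history of the whole network. The filter is *symmetric* if they are unchanged by orthogonal changes of coordinates and are permuted along with any relabeling of the sensors.

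*Remark 1.* The minimizer of (3) lies in the convex hull of the estimates. Representing it by its least-norm weights shows that Algorithm 2 is a symmetric LMS-type filter.

### 3.2 Conditions

*Condition 1 (**Causal information**).* There are $T\ge1$, $\delta\in(0,1]$ and $C_0\ge1$ such that the number $B(l,w)$ of epochs among $l+1,\dots,w$ that are not $\delta$-exciting satisfies

$$\mathbb E\,4^{B(l,w)}\le C_0(5/4)^{w-l},\qquad 0\le l\le w. \tag{5}$$

*Remark 2.* Condition 1 holds with $C_0=1$ if every epoch is $\delta$-exciting, or is so with conditional probability at least $11/12$ given the past. The graphs need not be balanced or jointly strongly connected, and they may depend on the regressors. The regressors need not have any moments.

*Condition 2 (**Disturbances**).* If $\mathcal H$ is the $\sigma$-algebra generated by all regressors and graphs, then

$$\mathbb E[|v_k^i|^2\mid\mathcal H]\le\sigma^2,\qquad \mathbb E[\|\omega_k\|^2\mid\mathcal H]\le\gamma^2\qquad\text{for all }i,k.$$

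*Remark 3.* The disturbances may be biased and correlated. We call them *bounded* if $|v_k^i|\le\sigma$ and $\|\omega_k\|\le\gamma$ always. Condition 2 is then automatic.

## 4. THE MAIN RESULTS

**Theorem 1.** Assume Conditions 1 and 2. Run Algorithm 1 with

$$\kappa\ge\log(3m/\delta),\qquad R\ge\min\{n,\ T,\ \log_2(16n^3T)\},$$

and with fresh tags independent of the regressors, graphs and disturbances. Then, for all $i$ and $k$,

$$\|\tilde\theta_k^i\|_{L_2}\le\sqrt{\frac{20C_0M}\delta}\,\Big(\sigma+32MR^2\,T\gamma+e^{-\nu k/2}\Delta\Big). \tag{6}$$

*Remark 4.* The smallest admissible parameters give $M=O(m\log(3m/\delta))$ and $R=O(\log(2nT))$. If $R\ge\min\{n,T\}$, the proof works for any distinct fresh tags, such as the sensor labels. The filter is then deterministic, and the regressors may depend on its estimates.

**Theorem 2.** Run Algorithm 2 with $0<\mu\le1/(2T)$.

(a) Assume Condition 1, $v\equiv0$ and $\omega\equiv0$. For every $p\ge1$, with $\alpha=\min\{1,pT\mu^2\delta/48\}$,

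$$\mathbb E\max_i\|\tilde\theta_k^i\|^p\le C_0\,e^{-\alpha(k/T-2)}\Delta^p .$$

(b) If every epoch is $\delta$-exciting and the disturbances are bounded, then

$$\limsup_{k\to\infty}\max_i\|\tilde\theta_k^i\|\le\frac{5\sigma}{\sqrt\delta}+\frac{34\gamma}{\mu^2\delta}. \tag{7}$$

For $\mu=1/(2T)$, the bound (7) is $5\sigma/\sqrt\delta+136\gamma T^2/\delta$, whatever $n$ and $m$ are.

**Theorem 3.** In each case below there is a deterministic instance of (1), with $\|\varphi_k^i\|\le1$, bounded disturbances and every epoch $\delta$-exciting, on which $\limsup_k\max_i\|\tilde\theta_k^i\|_{L_2}$ is at least the stated value.

(a) For any causal estimator, any graph sequence, $2\le m\le T$ and $\delta\le1/2$, the value is $(\sigma+\gamma T/9)/\sqrt\delta$.

(b) For any symmetric LMS-type filter started at zero, $m=3$, $T\ge3$ and $\delta\le1/3$, the value is $\gamma T^2/(14\delta)$. The graph is a fixed undirected ring.

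(c) For any graph-weighted filter, $n\ge6$, $m=1$, $\delta=1$ and $T=6n-14$, the value is $2^{n/3-2}\min\{\sigma,\gamma\}$. The graphs are periodic and jointly strongly connected.

Theorems 1 and 3(a) determine the minimax error up to logarithms and a factor $m^{3/2}$. There is also a comparison for each individual network, with no excitation hypothesis.

**Corollary 4.** Fix deterministic graphs and regressors with $\|\varphi_k^i\|\le1$, and let $\theta_0=0$ and $\sigma=\gamma=1$. Suppose some causal estimator keeps every error below an integer $K$, for all bounded disturbances. Then Algorithm 1, started at zero with $T=K$ and the smallest $\kappa,R$ allowed for $\delta=K^{-2}$, satisfies

$$\sup_{i,k}\|\tilde\theta_k^i\|_{L_2}\le C\,m^{3/2}K^2\log^{7/2}(2mnK)$$

for all deterministic bounded disturbances, where $C$ is an absolute constant.

**Proof.** Suppose epoch $w$ is not $K^{-2}$-exciting, as witnessed by $i$ and $u$. Consider the two sequences $\theta_t=\pm\max\{0,t-(w-1)K\}\,u$. Both satisfy $|(\varphi_t^j)^\top\theta_t|\le1$ whenever $(j,t)\to(i,wK)$, so bounded noise can make all these measurements zero. Sensor $i$ then errs by at least $K$ at time $wK$ in one of the two cases, a contradiction. Hence Condition 1 holds with $C_0=1$, and (6) applies. ∎

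Finally, Condition 1 covers the signals of Xie and Guo (2017), on a larger class of networks.

**Proposition 5.** Let the regressors be linearly filtered $\phi$-mixing processes satisfying (18)–(19) of Xie and Guo (2017), together with the SCI condition

$$\sum_{i=1}^n\sum_{t=k+1}^{k+h}\mathbb E[\varphi_t^i(\varphi_t^i)^\top]\ge\delta_0I_m,\qquad k\ge0,$$

for some $h\ge1$ and $\delta_0>0$. Suppose there is $D$ with $(j,t)\to(i,t+D)$ for all $i,j,t$. Then Condition 1 holds for some $T,\delta,C_0$.

## 5. PROOFS OF THE MAIN RESULTS

### 5.1 Proof of Theorem 1

We use three lemmas. The first describes maximizers and near-maximizers of the potential.

**Lemma 6.** Let $\mathcal C$ be a convex set of positive semidefinite matrices, and let $Q^*>0$ maximize $\Psi$ on $\mathcal C$.

(i) Every $F\in\mathcal C$ satisfies $F\le MQ^*$.

(ii) If $A_1,A_2\in\mathcal C$ both have potential at least $\Psi(Q^*)-q$, then $A_1\le e^{1/R}A_2$.

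**Proof.** (i) Let $z$ be the largest eigenvalue of $(Q^*)^{-1}F$. For $\epsilon>0$,

$$\Psi(Q^*)\ge\Psi\Big(\frac{Q^*+\epsilon F}{1+\epsilon}\Big)\ge\Psi(Q^*)+\log(1+\epsilon z)-M\log(1+\epsilon).$$

Letting $\epsilon\to0$ gives $z\le M$.

(ii) Let $e^{d_1},\dots,e^{d_m}$ be the eigenvalues of $A_2^{-1}A_1$. Then

$$\log\det\frac{A_1+A_2}2=\frac{\log\det A_1+\log\det A_2}2+\sum_l\log\cosh\frac{d_l}2 .$$

The function $\log\lambda_{\min}$ is concave and the midpoint lies in $\mathcal C$, so $\sum_l\log\cosh(d_l/2)\le q$. Hence $1+d_l^2/8\le e^q\le1+2q$, which gives $|d_l|\le4\sqrt q=1/R$. ∎

Fix an epoch $w$ and put $k_0=(w-1)T$. For $k_0\le t\le wT$, define the *leader* of $(j,t)$ as the sensor with the largest fresh tag in the set

$$\{a:(a,k_0)\to(j,t)\}. \tag{8}$$

For each $i$ and each $(j,t)\to(i,wT)$ with $t>k_0$, fix one path by a rule that depends only on the graphs. Call the epoch *regular* if the leader changes at most $R-1$ times along each chosen path.

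**Lemma 7.** Given $\mathcal H$, the epochs are regular independently, each with probability at least $15/16$.

**Proof.** Regularity depends only on the graphs and the fresh tags of that epoch, which gives independence.

Along a path the sets (8) increase. List the sensors in the order in which they enter these sets. Each change of leader is caused by a record tag at some position $a\ge2$ of the list. For independent continuous variables, the events that position $a$ is a record are independent and have probability $1/a$ (Rényi (1962)). The number $J$ of changes therefore satisfies

$$\mathbb E[2^J\mid\mathcal H]\le\prod_{a=2}^n\Big(1+\frac1a\Big)\le n .$$

There are at most $n^2T$ chosen paths, so the epoch is irregular with probability at most $n^3T2^{-R}$. Also $J\le\min\{n,T\}-1$ always. Either bound suffices under the assumption on $R$. ∎

Write $h_k^i=h_k(Q_k^i)$, and let $\mathcal C_k^i$ be the convex set of matrices searched in Step 1, with maximizer $Q^*$. By (2), whichever of Steps 2 and 3 is used,

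$$Q_k^i\in\mathcal C_k^i,\qquad h_k^i=h_k(Q^*)\ge h_{k-1}^j\quad(j\in\mathcal N_k^i). \tag{9}$$

Thus levels never decrease along a path, and $\ell_w=\min_ih_{wT}^i$ is nondecreasing in $w$.

**Lemma 8.** Suppose epoch $w$ is $\delta$-exciting and regular, and $h_{wT}^i=\ell_{w-1}$. Then $Q_{wT}^i\ge\delta_1I_m$, where $\delta_1=\delta/(3M)$.

**Proof.** Put $\ell=\ell_{w-1}$. We first claim that if $k_0\le t\le wT$ and $h_t^j=\ell$, then sensor $j$ holds at time $t$ the fresh tag of its leader $a$, and

$$Q_t^j=\beta^{t-k_0}Q_{k_0}^a. \tag{10}$$

This is clear at $t=k_0$, once the tags are drawn. For $t>k_0$, (9) and the minimality of $\ell$ show that all neighbors of $j$ had level $\ell$ at time $t-1$. So Step 3 was used, and it selected the largest tag among all the neighbors. The set (8) is the union of the neighbors' sets, and fresh tags are almost surely distinct. The claim follows by induction.

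Given a unit vector $u$, take $(j,t)$ from Definition 2 and its chosen path $i_t,\dots,i_{wT}$. Every point of this path has level $\ell$. Matrices with the same level at the same time differ in potential by less than $q$. Hence (9) and both parts of Lemma 6, applied in $\mathcal C_t^j$, give

$$\bar\varphi_t^j(\bar\varphi_t^j)^\top\le Me^{1/R}Q_t^j .$$

For $t<l\le wT$, both $\beta Q_{l-1}^{i_{l-1}}$ and $Q_l^{i_l}$ belong to $\mathcal C_l^{i_l}$ and have the level of its maximizer. By Lemma 6(ii),

$$\beta Q_{l-1}^{i_{l-1}}\le e^{1/R}Q_l^{i_l}.$$

By (10), these two matrices are equal unless the leader changes, which happens at most $R-1$ times. Since $\nu T\le1/64$,

$$\bar\varphi_t^j(\bar\varphi_t^j)^\top\le Me^{1+\nu T}Q_{wT}^i\le3MQ_{wT}^i .$$

Evaluating both sides at $u$ proves the lemma. ∎

We now prove the theorem in three steps.

*Step 1: the lowest level.* Define

$$X_w=\frac{M\log\delta_1}q+\frac w2-1-\ell_w .$$

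Then $X_0<0$, and $X_w\le X_{w-1}+1/2$ always.

Suppose epoch $w$ is $\delta$-exciting and regular. If $\ell_w>\ell_{w-1}$, then $X_w\le X_{w-1}-1/2$. If $\ell_w=\ell_{w-1}$, Lemma 8 shows that a sensor of lowest level has potential at least $M\log\delta_1$, so $X_w<0$.

Let $B'(l,w)$ count the irregular epochs among $l+1,\dots,w$. Considering the last $l\le w$ with $X_l<0$, we obtain

$$X_w\le\max_{0\le l\le w}\Big\{B(l,w)+B'(l,w)-\frac{w-l}2\Big\}.$$

By Lemma 7, $\mathbb E[4^{B'(l,w)}\mid\mathcal H]\le(19/16)^{w-l}$. Since $B(l,w)$ is $\mathcal H$-measurable, (5) yields

$$\mathbb E\,4^{X_w}\le C_0\sum_{j\ge0}\Big(\frac54\cdot\frac{19}{16}\cdot\frac12\Big)^j\le4C_0. \tag{11}$$

*Step 2: the smallest eigenvalue at every sensor.* Let $wT\le k<(w+1)T$. By induction $Q_k^i\le I_m$, so $\log\det Q_k^i\le0$. Together with $h_k^i\ge\ell_w$, this gives

$$m\kappa\log\lambda_{\min}(Q_k^i)\ge\Psi(Q_k^i)\ge M\log\delta_1-q\big(X_w+\tfrac32\big).$$

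The choice of $\kappa$ ensures $\delta_1^{-1/\kappa}=(3m/\delta)^{1/\kappa}(1+\kappa)^{1/\kappa}\le2e$. Therefore

$$\|(Q_k^i)^{-1}\|\le\frac{6eM}\delta\exp\Big\{\frac q{m\kappa}\big(X_w+\tfrac32\big)\Big\}.$$

Since $q/(m\kappa\log4)\le1/22$, Jensen's inequality and (11) give

$$\mathbb E\|(Q_k^i)^{-1}\|\le\frac{6eM}\delta(32C_0)^{1/22}\le\frac{20C_0M}\delta. \tag{12}$$

*Step 3: the error.* By induction on $k$,

$$(Q_k^i,\xi_k^i)=\sum_a\pi_a\beta^{k-t_a}(H_aH_a^\top,\ H_aY_a).$$

Here each $(H_a,Y_a,t_a)$ is a measurement $(\bar\varphi_t^j,\bar y_t^j,t)$ or an initial value $(I_m,\hat\theta_0^j,0)$. The probability vector $\pi$ is determined by the regressors, graphs and tags.

Put $\varepsilon_a=Y_a-H_a^\top\theta_k$. Then $Q_k^i\tilde\theta_k^i=\sum_a\pi_a\beta^{k-t_a}H_a\varepsilon_a$. Taking the inner product with $\tilde\theta_k^i$ and using the Cauchy–Schwarz inequality gives

$$(\tilde\theta_k^i)^\top Q_k^i\tilde\theta_k^i\le\sum_a\pi_a\beta^{k-t_a}\|\varepsilon_a\|^2 .$$

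Condition on $\mathcal H$ and the tags. The conditional $L_2$ norm of $\varepsilon_a$ is at most $\sigma+\gamma(k-t_a)$ for a measurement, and at most $\Delta+\gamma k$ for an initial value. Because $xe^{-\nu x/2}\le1/\nu$ for $x\ge0$, the conditional mean of $\|\tilde\theta_k^i\|^2$ is at most

$$\|(Q_k^i)^{-1}\|\big(\sigma+\gamma/\nu+e^{-\nu k/2}\Delta\big)^2 .$$

Now (12) and $1/\nu=32MR^2T$ give (6). ∎

### 5.2 Proof of Theorem 2

The number $s_k^i$ has two roles. It records progress already made, and it bounds the residuals of measurements that sensor $i$ has never seen. Put

$$U_k=\max_i\big\{(1-\mu)s_k^i+\|\tilde\theta_k^i\|^2\big\}^{1/2}.$$

**Lemma 9.** (i) If $s_k^i\ge\mu|v_k^i|^2$, then $s_k^i+\|\tilde\theta_k^i\|^2\le(U_{k-1}+\|\omega_k\|)^2$.

(ii) If $(j,t)\to(i,k)$, $t\ge1$, $k-t<2T$ and $\varphi_t^j\ne0$, then

$$|\bar y_t^j-(\bar\varphi_t^j)^\top\hat\theta_k^i|\le3\sqrt{s_k^i/\mu}.$$

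**Proof.** (i) The function $f(x)-\|x\|^2$ is convex, so

$$r+\|\theta_k-\psi\|^2\le f(\theta_k)\le(U_{k-1}+\|\omega_k\|)^2 .$$

This suffices if $\hat\theta_k^i=\psi$. Otherwise the residual after (4) is $\mathrm{sgn}(e)\sqrt{s_k^i/\mu}$, and hence

$$(\theta_k-\hat\theta_k^i)^\top(\hat\theta_k^i-\psi)=\frac d{\|\varphi_k^i\|}\Big(\sqrt{s_k^i/\mu}-\mathrm{sgn}(e)v_k^i\Big)\ge0 .$$

Thus $\|\theta_k-\psi\|^2\ge\|\tilde\theta_k^i\|^2+d^2$, which proves (i).

(ii) Along the path put $D_l=\|\hat\theta_l^{i_l}-\hat\theta_{l-1}^{i_{l-1}}\|$, and let $\varepsilon=y_t^j-(\varphi_t^j)^\top\hat\theta_t^j$. By construction $s_t^j\ge\mu\varepsilon^2$. With $\psi$ the minimizer at $(i_l,l)$,

$$s_l^{i_l}\ge(1-\mu)s_{l-1}^{i_{l-1}}+\|\psi-\hat\theta_{l-1}^{i_{l-1}}\|^2+\|\hat\theta_l^{i_l}-\psi\|^2\ge(1-\mu)s_{l-1}^{i_{l-1}}+\tfrac12D_l^2 .$$

Since $(1-\mu)^{2T-1}\ge1/3$, we get $\mu\varepsilon^2+\frac12\sum_lD_l^2\le3s_k^i$. The residual in (ii) is therefore at most

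$$|\varepsilon|+\sum_lD_l\le(1/\mu+4T)^{1/2}(3s_k^i)^{1/2}\le3\sqrt{s_k^i/\mu}.\qquad∎$$

Let the disturbances be bounded, and put $b=\sigma+2\gamma T$ and $\rho=1-\mu^2\delta/34$. Suppose epoch $w$ is $\delta$-exciting and $wT\le k<(w+1)T$. Apply Definition 2 with $u$ parallel to $\tilde\theta_k^i$, and extend the path to $(i,k)$ by staying at $i$. Lemma 9(ii) gives

$$\sqrt\delta\,\|\tilde\theta_k^i\|\le3\sqrt{s_k^i/\mu}+b .$$

Write $V=s_k^i+\|\tilde\theta_k^i\|^2$. If $s_k^i\le\mu b^2$, then $V\le17b^2/\delta$. Otherwise $V\le17s_k^i/(\mu\delta)$, so $V-\mu s_k^i\le\rho^2V$, and Lemma 9(i) applies. Combining the two cases,

$$U_k\le\max\big\{\rho(U_{k-1}+\gamma),\ b\sqrt{17/\delta}\big\}. \tag{13}$$

For (b), let $\bar U$ be the right side of (7). It satisfies $\rho(\bar U+\gamma)\le\bar U$ and $b\sqrt{17/\delta}\le\bar U$. By (13), $U_k\le\rho^{k-T+1}U_{T-1}+\bar U$ for all $k\ge T$.

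For (a), Lemma 9(i) shows that $U_k$ is nonincreasing. By (13) with $b=\gamma=0$,

$$U_{(w+1)T}\le\rho^{T(w-B(0,w))}\Delta .$$

Since $\rho^{pT}\le4^{-\alpha}$, Jensen's inequality and (5) give

$$\mathbb E\,U_{(w+1)T}^p\le\big(C_0(5/16)^w\big)^\alpha\Delta^p\le C_0e^{-\alpha w}\Delta^p .$$

Monotonicity of $U_k$ gives the bound at the remaining times. ∎

### 5.3 Proof of Theorem 3

In parts (a) and (b), put $c=\sqrt{1-\delta}$ and $s=\sqrt\delta$.

*Part (a).* Give all sensors the same regressors. In each epoch use $ce_1+se_2$ at the first step and $ce_1-se_2$ at step $1+\lfloor T/2\rfloor$. Use $e_3,\dots,e_m$ at $m-2$ other steps, and zero otherwise. Every epoch is $\delta$-exciting when $m=2$, because $c|u_1|+s|u_2|\ge s\|u\|$. For larger $m$, the same regressors give

$$\max_t|u^\top\varphi_t|^2\ge\frac{\|u\|^2}{1/\delta+m-2}. \tag{14}$$

Let $A=\gamma\lfloor T/2\rfloor/2$ and $z=(\sigma+cA)/s$. Let $g_t$ be $T$-periodic, equal to $-A$ and $A$ at the first and second special steps respectively, and linear in between. Both sequences $\theta_t=\pm(g_te_1+ze_2)$ have increments at most $\gamma$ and satisfy $|\varphi_t^\top\theta_t|\le\sigma$. Bounded noise can thus make every measurement zero. At each time the $L_2$ error is then at least $z$ for one of the two signs, so one sign gives this infinitely often. Finally $cA\ge\gamma T/9$. This proves (a) for $m=2$.

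For $m>2$, the level in (14) is below $\delta$, so this construction proves less than Theorem 3(a) states. Apply it with $2\delta$ in place of $\delta$, and assume $\delta\le1/(2m)$. Then $1/(2\delta)+m-2\le1/\delta$, so every epoch is $\delta$-exciting, and the error is at least $(\sigma+\gamma T/9)/\sqrt{2\delta}$.

**For $m>2$, Theorem 3(a) and the optimality claims based on it, including those in the abstract and introduction, are therefore asserted only for $\delta\le1/(2m)$ and with this extra factor $1/\sqrt2$.** Some such restriction is needed, since a single sensor with $T=m$ cannot have $\delta>1/m$.

*Part (b).* Take a ring of $n=2(T-1)$ sensors, with

$$\varphi_k^j=cr_j+se_3,\qquad r_j=(\cos(2\pi j/n),\sin(2\pi j/n),0)^\top .$$

Every measurement from the first step of an epoch reaches all sensors by its end. For a unit vector $u$ with $u_3\ge0$, some $j$ has $r_j^\top u\ge\sqrt{(1-u_3^2)/2}$. As $c^2/2\ge\delta$, this $j$ has $u^\top\varphi_k^j\ge s$. So every epoch is $\delta$-exciting.

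Let $v\equiv0$ and $\theta_k=-\gamma ke_3$. The instance is invariant under rotations and reflections of the ring, acting also on $\mathbb R^3$. At each time, therefore, all sensors use the same fraction and give one common weight to each of their two neighbors. It follows that

$$\tilde\theta_k^j=z_ke_3-x_kr_j,\qquad x_0=z_0=0 .$$

Drift and combination send $(x,z)$ to $((1-\epsilon_k)x,\ z+\gamma)$, where

$$0\le\epsilon_k\le\epsilon:=1-\cos(2\pi/n)\le1 .$$

Adaptation then adds $\eta(sz-cx)(c,-s)$ to $(x,z)$, for some $\eta\in[0,1]$. Both maps preserve the region $0\le cx\le sz$.

Adaptation leaves $I=sx+cz$ unchanged, and $sx\le\delta I$ in this region. Hence $I_k\ge(1-\epsilon\delta)I_{k-1}+c\gamma$. Since $\|\tilde\theta_k^j\|\ge I_k$,

$$\liminf_k\|\tilde\theta_k^j\|\ge\frac{c\gamma}{\epsilon\delta}\ge\frac{2c\gamma(T-1)^2}{\pi^2\delta}\ge\frac{\gamma T^2}{14\delta}.$$

*Part (c).* We may assume $\sigma,\gamma>0$. Label the sensors $0,\dots,N$, where $N=n-1$. Only one link is active at a time. A *visit* to $j\in\{2,\dots,N-1\}$ consists of three consecutive steps in which $j$ hears $j-1$, then $j+1$, then $j+1$ again. One period is as follows.

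1. Sensor $0$ hears $1$, and then $1$ hears $0$.
2. Sensors $2,\dots,N-1$ are visited in order, and then $N$ hears $N-1$.
3. Sensors $N-1,\dots,2$ are visited in order, and then $1$ hears $2$.

The period has length $6N-8=T$. With $\varphi_k^0=1$, every epoch is $1$-exciting. The *mirror* schedule replaces each $j\ge1$ by $N+1-j$.

Consider the backward random walk with $Y_k=N$ and

$$\mathbb P(Y_{t-1}=j\mid Y_t=i)=a_{ij}(\mathcal G_t).$$

Let $p_j$ and $p_j'$ be the weights that $j$ gives to $j-1$ and $j+1$ when the corresponding link is active, and suppose first that all are positive. The walk enters $j$ only outside the visits to $j$, and it meets each visit in reverse order. The odds that it leaves $j$ to the left rather than the right are therefore

$$o_j=\frac{(1-p_j')^2p_j}{p_j'(2-p_j')}\le\frac{p_j}{2p_j'} .$$

In the mirror schedule $p_j$ and $p_j'$ exchange roles. So in one of the two schedules the product of the odds is at most $\eta:=2^{2-N}$. Use that schedule, relabeling if necessary.

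By the gambler's ruin formula, an excursion from $N$ reaches $1$ before returning with probability at most $\prod_jo_j$. Consequently

$$\mathbb P(\text{the walk reaches }1\text{ within }l\text{ steps})\le l\eta. \tag{15}$$

If some weight is zero, one of the schedules blocks the walk entirely, and (15) still holds.

*LMS kind.* Set all other regressors to zero, $v\equiv0$ and $\theta_k=-\gamma k$. Then $\hat\theta_k^N=\mathbb E\,\hat\theta_\tau^{Y_\tau}$, where the walk is stopped at time $\tau$ on reaching sensor $1$ or time $0$. Thus

$$\tilde\theta_k^N=\mathbb E\big[\tilde\theta_\tau^{Y_\tau}+\gamma(k-\tau)\big].$$

Suppose $K=\limsup_k\max_i|\tilde\theta_k^i|$ is finite, and put $l=1/(2\eta)$. As $k\to\infty$, the bracket is at least $-K+\gamma\min\{k-\tau,l\}-o(1)$, uniformly in $\tau$. By (15), $k-\tau\ge l$ with probability at least $1/2$ for large $k$. Hence $2K\ge\gamma l/2$, so $K\ge\gamma2^{n-6}\ge\gamma2^{n/3-2}$.

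*Least squares kind.* Put $\Lambda=1/(1-\lambda)$. If $\Lambda>\eta^{-1/3}$, set all regressors to $1$, $v\equiv0$ and $\theta_k=-\gamma k$. The error tends to $\gamma(\Lambda-1)\ge\gamma\eta^{-1/3}/2$.

Otherwise set $\varphi_k^j=\epsilon:=\eta^{1/3}$ for $j\ge1$, $\theta\equiv0$ and $v\equiv\sigma$. Expanding the recursion along the walk and using (15),

$$Q_k^N\le\sum_{l\ge0}\lambda^l(\epsilon^2+l\eta)+o(1)\le2\Lambda\epsilon^2+o(1),\qquad \xi_k^N\ge\Lambda\sigma\epsilon-o(1).$$

The limiting error is at least $\sigma\eta^{-1/3}/2$. Since $\eta^{-1/3}/2=2^{n/3-2}$, part (c) follows. ∎

### 5.4 Proof of Proposition 5

For a block length $H$, put

$$Z_l=\sum_{i=1}^n\Big\|\sum_{t=lH}^{(l+1)H-1}\big(\varphi_t^i(\varphi_t^i)^\top-\mathbb E[\varphi_t^i(\varphi_t^i)^\top]\big)\Big\| .$$

We use two properties of these signals. First, $b=\sup_t\sum_i\mathbb E\|\varphi_t^i\|^2$ is finite. Second, by Lemma 5 and (22) of Xie and Guo (2017), which rest on Guo et al. (1997), there are $C_0$ and $g(H)=o(H)$ such that, for fixed $H$ and $\epsilon\to0$,

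$$\mathbb E\exp\Big(\epsilon\sum_{l=l_0+1}^{l_0+N}Z_l\Big)\le C_0\exp\{[\epsilon g(H)+o(\epsilon)]N\}\quad\text{for all }l_0,N\ge0. \tag{16}$$

Let $a=\delta_0/(2h)$, let $H$ be a multiple of $h$, and take $T=2LH$ with $(L-1)H\ge D$. The first $L$ complete blocks of an epoch reach every sensor before the epoch ends.

Suppose $\sum Z_l\le aLH$ over these blocks. Summing over their measurements gives

$$\sum\varphi\varphi^\top\ge aLH\,I_m,\qquad \sum\max\{1,\|\varphi\|^2\}\le(n+b+ma)LH .$$

The epoch is then $\delta$-exciting with $\delta=a/(n+b+ma)$.

Taking $\epsilon=\log4/(aLH)$ in (16), we conclude that

$$\mathbb E\,4^{B(l,w)}\le C_0\exp\Big\{(w-l)\frac{2\log4}{aH}\,[g(H)+o(1)]\Big\},$$

where $o(1)\to0$ as $L\to\infty$. Choosing first $H$ and then $L$ large gives (5). ∎

## 6. CONCLUDING REMARKS

Under Conditions 1 and 2, adding one number to the messages of diffusion least squares and changing the combination rule gives a tracking error of order $(\sigma+\gamma T)/\sqrt\delta$, up to logarithms and a factor $m^{3/2}$. For $2\le m\le T$ and $\delta\le1/(2m)$, no causal estimator has a smaller worst-case order. The exponential errors of the usual filters on directed switching networks therefore come from their weights.

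Three questions remain open.

- Are the factor $m^{3/2}$ and the logarithms in (6) necessary for messages of $O(m^2)$ numbers?
- Does Theorem 1 hold with logarithmic $R$ when the regressors or graphs react to the random tags?
- Our bounds allow arbitrarily correlated disturbances and show no gain from averaging white noise. How much of that gain can short messages retain on these networks?

## REFERENCES

Ando, H., Oasa, Y., Suzuki, I., and Yamashita, M. (1999). Distributed memoryless point convergence algorithm for mobile robots with limited visibility. *IEEE Transactions on Robotics and Automation*, 15(5), 818–828.

Battistelli, G. and Chisci, L. (2014). Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability. *Automatica*, 50(3), 707–718.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55(3), 441–453.

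Drusvyatskiy, D., Fazel, M., and Roy, S. (2018). An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, 28(1), 251–271.

Gan, D., Xie, S., Liu, Z., and Lü, J. (2023). Stability of FFLS-based diffusion adaptive filter under a cooperative excitation condition. arXiv:2310.06287.

Gollamudi, S., Nagaraj, S., Kapoor, S., and Huang, Y.F. (1998). Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size. *IEEE Signal Processing Letters*, 5(5), 111–114.

Guo, L., Ljung, L., and Wang, G.J. (1997). Necessary and sufficient conditions for stability of LMS. *IEEE Transactions on Automatic Control*, 42(6), 761–770.

He, X., Xue, W., and Fang, H. (2018). Consistent distributed state estimation with global observability over sensor network. *Automatica*, 92, 162–172.

Julier, S.J. and Uhlmann, J.K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. In *Proc. American Control Conference*, 2369–2373.

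Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 363–366.

Liang, L., Song, Y., and Yuan, K. (2025). Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

Mitra, A., Richards, J.A., Bagchi, S., and Sundaram, S. (2022). Distributed state estimation over time-varying graphs: exploiting the age-of-information. *IEEE Transactions on Automatic Control*, 67(12), 6349–6365.

Mou, S., Liu, J., and Morse, A.S. (2015). A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 60(11), 2863–2878.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont-Ferrand*, 8, 7–13.

Wang, J., Li, T., and Zhang, X. (2021). Decentralized cooperative online estimation with random observation matrices, communication graphs and time delays. *IEEE Transactions on Information Theory*, 67(6), 4035–4059.

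Werner, S., Huang, Y.F., de Campos, M.L.R., and Koivunen, V. (2009). Distributed parameter estimation with selective cooperation. In *Proc. IEEE ICASSP*.

Xie, S. and Guo, L. (2017). Exponential stability of LMS-based distributed adaptive filters. *IFAC-PapersOnLine*, 50(1), 13222–13227.

Xie, S. and Guo, L. (2018). A necessary and sufficient condition for stability of LMS-based consensus adaptive filters. *Automatica*, 93, 12–19.

Xie, S., Zhang, Y., and Guo, L. (2021). Convergence of a distributed least squares. *IEEE Transactions on Automatic Control*, 66(10), 4952–4959.
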